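\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,tabularx,booktabs}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\defeq}{\mathrel{\overset{\mathrm{def}}{=}}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\mm}{\mathfrak{m}}
\title{On the Necessity of the Cyclic Order in Randomized Cow-Path Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cow searches $w$ paths with a common origin for a goal at an unknown distance $h\ge1$.
The best randomized competitive ratio $R_w$ is attained by visiting the paths in cyclic order,
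and Ma and Yin~\cite{MY} recently supplied the proof that other orders do no better.
This note determines how far an algorithm can depart from the cyclic order and still have expected cost
at most $R_wh$ for every goal. Under the usual convention that each step covers new ground, every such
algorithm is eventually cyclic with probability one. The largest possible expected number of
out-of-order steps of length at least $D$ is $\Theta(w^3/(w+\ln D))$, with absolute constants.
When $w\to\infty$ and $\ln D\ge w^2$, it is $(0.6275\ldots+o(1))\,w^3/\ln D$.
\end{abstract}

\section{Introduction}

A cow stands at the common origin of $w\ge2$ infinite paths, and a goal lies on one of them at a distance
$h\ge1$. The cow knows neither the path nor $h$, and it sees the goal only on arrival. An algorithm has
competitive ratio $R$ if, for every position of the goal, the expected distance travelled is at most $Rh$.

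The best deterministic ratio was found by Gal~\cite{Gal} and by Baeza-Yates, Culberson and
Rawlins~\cite{BCR}. Kao, Reif and Tate~\cite{KRT} gave a randomized algorithm with ratio
\begin{equation}\label{Rw}
R_w=1+\frac2w\,\min_{r>1}\frac{1+r+\cdots+r^{w-1}}{\ln r}.
\end{equation}
It visits the paths in cyclic order, to geometrically increasing lengths. Kao, Ma, Sipser and
Yin~\cite{KMSY} proved that $R_w$ is optimal; see also Schuierer~\cite{Schuierer}. The argument of~\cite{KMSY}
depends on a reduction to cyclic algorithms, whose proof was recently given by Ma and Yin~\cite{MY}:
against the input distribution of~\cite{KRT}, \emph{some} algorithm of least expected ratio is cyclic.

We ask how far this conclusion extends to \emph{every} randomized algorithm of ratio $R_w$. The exchange
arguments of~\cite{MY} describe the exact minimisers for one fixed distribution, and an algorithm of ratio $R_w$
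need not be a mixture of those. The other results of this kind known to us are deterministic. They include
uniqueness theorems for geometric trajectories with no first step~\cite{AG}, and the theorem of Angelopoulos and
Voss~\cite{AV} that optimal solutions of a maximum-clearance problem must be cyclic. In the opposite direction,
many different sequences of lengths attain the best deterministic ratio for $w=2$~\cite{ADJ}.

Call a step \emph{irregular} if its path is not next visited exactly $w$ steps later. As in~\cite{MY}, every step
is required to cover new ground. We prove the following.
\begin{itemize}
\item Every algorithm of ratio $R_w$ is, with probability one, eventually cyclic, and the quotient of its consecutive
step lengths tends to the minimiser in~\eqref{Rw}. Its expected number of irregular steps of length at least $D$ is
$O(w^3/(w+\ln D))$. A single algorithm of ratio $R_w$ attains this order for all $D\ge1$, so there is no distance
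beyond which the cyclic order is certain.
\item For $w\to\infty$ and $\ln D\ge w^2$ we find the exact leading constant. In particular, an algorithm of ratio
$R_w$ can break the cyclic order with probability one at distance $\exp((0.3137\ldots+o(1))w^3)$, and no farther.
\item If the expected cost may be $(R_w+\eta(h))h$, with $\eta\ge0$ nonincreasing, then eventual cyclicity is forced
exactly when $\int_1^\infty\eta(h)\,dh/h<\infty$.
\end{itemize}

The main tool is an inequality for a single step, valid in any visiting order. It uses neither~\cite{KMSY} nor~\cite{MY},
and it yields another proof of the optimality of $R_w$ with no reduction to the cyclic case. We sum it against a slowly
varying weight, a device familiar from Hardy's inequality. Our examples build on an idea of L\'opez-Ortiz and
Schuierer~\cite{LS} for deterministic search: multiplying a geometric sequence by a square root lowers the ratio at
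distance $h$ by order $1/\ln^2h$. We spend that saving on changes of order.

\section{Preliminaries}

We follow the terminology of~\cite{MY} where possible. The notation is collected in Appendix~\ref{notation}.
The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $w$, on the
algorithm, or on a distance. We write $x\asymp y$ for $cy\le x\le Cy$.

\subsection{Algorithms}

A deterministic \emph{algorithm} is an infinite sequence $((P_t,\ell_t))_{t\ge1}$. In step $t$ the cow sweeps path $P_t$
to length $\ell_t$ and returns. The \emph{frontier} $f_t(P)$ is the length of the last sweep of $P$ before step $t$,
or $1$ if there is none. As in~\cite{MY}, we require that every path be swept to unbounded lengths and that
\begin{equation}\label{feasible}
\ell_t>f_t(P_t)\qquad\text{for all }t.
\end{equation}
Without~\eqref{feasible}, sweeps of negligible length could be inserted anywhere, and the order would have no meaning.
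The goal $(P,h)$ is found in the first step $t$ with $P_t=P$ and $\ell_t\ge h$, at cost $h+2\sum_{j<t}\ell_j$.

A \emph{randomized algorithm} is a probability distribution on such sequences. Given a bounded measurable function
$\eta$ on $[1,\infty)$, we say that it has \emph{tolerance} $\eta$ if its expected cost is at most $(R_w+\eta(h))h$ for
every goal $(P,h)$. It is \emph{optimal} if it has tolerance $0$.

Let $t^+$ be the next step after $t$ that sweeps $P_t$. Step $t$ is \emph{irregular} if $t^+\ne t+w$. Thus an algorithm is
cyclic exactly when it has no irregular step, and we call it \emph{eventually cyclic} if it has finitely many. Define
\[
N(D)\defeq\#\{t:\ t\text{ is irregular and }\ell_t\ge D\}.
\]
This count refers to the whole sequence and does not depend on the goal.

\subsection{The constants}

Let $r$ be the minimiser in~\eqref{Rw}, which is unique~\cite{KRT}. Define
\[
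\delta\defeq\ln r,\qquad a\defeq w\delta,\qquad S\defeq\frac{r^w-1}{r-1},\qquad A\defeq\frac S\delta,
\]
so that $R_w=1+2A/w$, and
\[
\mu\defeq\frac{r^w}{r-1},\qquad \nu\defeq\frac{rS}{r-1},\qquad
\lambda\defeq\frac{r^w-r-1}{r(r-1)},\qquad \kappa\defeq\frac{\lambda\mu}{2(\lambda+\mu)}.
\]
Since $r$ minimises $S/\delta$, we have $dS/d\delta=A$. Computing this derivative in two ways gives
\begin{equation}\label{first-order}
A=w\mu-\nu,\qquad \sum_{j=0}^{w-1}r^j(j\delta-1)=0.
\end{equation}
Three further constants will cancel terms in a Taylor expansion:
\begin{gather*}
b_1\defeq\frac1a\Bigl[\mu\int_0^av(1-e^{-v})\,dv-\nu\delta\Bigl(a-\frac\delta2\Bigr)\Bigr],\qquad
b_2\defeq\nu(a-\delta),\\
b_3\defeq\frac1\delta\Bigl[\frac\mu2\int_0^av^2(1-e^{-v})\,dv-\frac{\nu\delta^3}6-\frac{b_1a^2}2-\frac{b_2\delta^2}2\Bigr].
\end{gather*}
Finally, let $a_*=1.5936\ldots$ be the positive solution of $e^{-a_*}=1-a_*/2$.

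\begin{lemma}[sizes]\label{sizes}
For all $w\ge2$ we have $3/2<a<4$ and $r^w-r>2$. Each of $S,\mu,\lambda,\kappa$ is $\asymp w$, and
$\nu\asymp\nu-\mu\asymp w^2$. Also $|b_1|\le Cw$ and $|b_2|,|b_3|\le Cw^2$. As $w\to\infty$, we have $a\to a_*$ and
$b_1/\kappa\to-a_*$.
\end{lemma}
\begin{proof}
The function $B(x)=x/(1-e^{-x})$ is increasing and satisfies $\max(1,x)<B(x)<1+x$ for $x>0$. Dividing the first
identity in~\eqref{first-order} by $A$ gives $B(a)=1+B(\delta)$. Hence $B(a)>2>B(3/2)$ and $a<2+\delta\le2+a/2$.
So $3/2<a<4$, and $r^w-r\ge e^a-e^{a/2}>2$. The orders of magnitude follow from $r-1\asymp1/w$ and
$\nu-\mu=(r^w-r)/(r-1)^2$.

As $w\to\infty$ we have $B(a)\to2$, so $a\to a_*$. The equation for $a_*$ gives
\[
\frac\lambda\mu\to1-2e^{-a_*}=a_*-1,\qquad \frac{\nu\delta}\mu\to1-e^{-a_*}=\frac{a_*}2,\qquad
\int_0^{a_*}v(1-e^{-v})\,dv=\frac{a_*}2.
\]
Therefore $\kappa/\mu\to(a_*-1)/(2a_*)$ and $b_1/\mu\to(1-a_*)/2$.
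\end{proof}

Define
\[
z(p)\defeq\ln(1+e^p/\mu),\qquad g(p)\defeq\nu z(p)-\mu(p-1+e^{-p}).
\]
Direct substitution shows that
\begin{equation}\label{z-facts}
z(a)=\delta,\qquad \nu z'(a)=\mu(1-e^{-a})=S,\qquad z'(p)=1-e^{-z(p)}=\frac{e^{p-z(p)}}\mu.
\end{equation}

\begin{lemma}[one-step inequality]\label{one-step}
We have $g(a)=g'(a)=0$ and $g''(a)=\lambda$. Moreover,
\begin{align}
g(p)&\ge cw(p-a)^2 &&\text{for }0\le p\le a+1,\label{g-near}\\
\nu z'(p)&\ge(1+c)\mu(1-e^{-p}) &&\text{for }p\ge a+1.\label{g-far}
\end{align}
\end{lemma}
\begin{proof}
By~\eqref{first-order} and~\eqref{z-facts}, $g(a)=(\nu-w\mu)\delta+S=0$, $g'(a)=0$, and $g''(a)=S/r-1/(r-1)=\lambda$.
Put $v=e^p$. Then
\[
g'(p)=\frac{(\nu-\mu)v^2-\mu(\mu-1)v+\mu^2}{v(\mu+v)}=(\nu-\mu)\,\frac{(v-v_0)(v-r^w)}{v(\mu+v)}.
\]
The product of the roots gives $v_0=r^w/(r^w-r)$, so $1<v_0<r^w/2$.

On $[a-\frac12,a+1]$ we have $v-v_0\ge(e^{-1/2}-\frac12)r^w>0$. There $g'(p)$ has the sign of $p-a$ and
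$|g'(p)|\ge cw|p-a|$, which gives~\eqref{g-near} on this interval. On $[0,a-\frac12]$ the function $g$ first increases
and then decreases, so its minimum is at an endpoint. Both endpoint values are at least $cw$, since
$g(0)=\nu\ln(1+1/\mu)$. For $p\ge a+1$, the factorization gives $g'(p)\ge(1-1/e)^2(\nu-\mu)z'(p)\ge c\nu z'(p)$,
which implies~\eqref{g-far}.
\end{proof}

\subsection{Clocks, weights, and losses}\label{weights}

The \emph{clock} $\tau_t$ records the travel before step $t$ on a logarithmic scale. Define
\[
\tau_t\defeq\ln\Bigl(1+\frac1\mu\sum_{j<t}\ell_j\Bigr),\qquad y_t\defeq\ln f_t(P_t),\qquad s_t\defeq\ln\ell_t,
\]
and $p_t\defeq s_t-\tau_t$, $q_t\defeq\tau_t-y_t$. Then $p_t+q_t>0$ by~\eqref{feasible}, and
\begin{equation}\label{clock}
\tau_{t+1}-\tau_t=z(p_t),\qquad \tau_{t^+}-\tau_t=p_t+q_{t^+}.
\end{equation}
The intervals $(\tau_t,\tau_{t+1}]$ partition $(0,\infty)$. So do the intervals $(y_t,s_t]$ of the steps on any one path.

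A \emph{shape} is a positive $C^3$ function $\Psi$ on $(0,\infty)$ that is a constant multiple of $v^2$ near $0$ and a
constant multiple of $v^{-2}$ near $\infty$. Put $I\defeq\int_0^\infty\Psi'^2/\Psi$. From here to the end of
Section~\ref{section-count}, a shape is fixed and constants may depend on it. The number $\eps\in(0,\frac12)$ is
sufficiently small in terms of the shape, $K\defeq\eps^{-3}$, and $L\ge K$. Constants do not depend on $\eps$ or $L$.
For $u\ge0$, define the \emph{weight} $\psi$ and the functions $k$ and $\chi$ by
\[
\psi(u)\defeq\Psi\Bigl(\frac{u+K}L\Bigr),\qquad k(u)\defeq\frac1{u+K},\qquad \chi\defeq\frac{\psi'}\psi.
\]
Since $|\Psi^{(i)}(v)|\le Cv^{-i}\Psi(v)$ and $\Psi(v)\le C\min(v^2,v^{-2})$, we have
\begin{gather}
|\psi^{(i)}|\le Ck^i\psi\quad(i=1,2,3),\qquad \psi(u')\le e^{C|u'-u|/K}\psi(u),\label{slow}\\
\int_0^\infty\chi^2\psi\le\frac IL,\qquad\int_0^\infty k^2\psi\le\frac CL,\qquad
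\psi(0)+|\psi'(0)|+\int_0^\infty e^{-u}\psi(u)\,du\le\frac{CK^2}{L^2}.\label{integrals}
\end{gather}

The \emph{loss} $\sigma_t$ and the \emph{mass} $M_t$ of step $t$ are
\begin{align}
\sigma_t&\defeq\int_{y_t}^{s_t}\bigl[\mu(e^{\tau_t-u}-1)\psi+b_1\psi'\bigr]\,du
+\int_{\tau_t}^{\tau_{t+1}}\bigl[\nu\psi+b_2\psi'+b_3\psi''\bigr]\,du,\label{loss}\\
M_t&\defeq\int_{y_t}^{s_t}\mu(e^{\tau_t-u}+1)\psi\,du+\int_{\tau_t}^{\tau_{t+1}}\nu\psi\,du.\label{mass}
\end{align}
The losses will add up to the weighted excess of the algorithm over the ratio $R_w$, apart from small boundary terms.
If $\psi$ were identically $1$, the loss would be
\begin{equation}\label{flat}
\mu(e^{q_t}-1-q_t)+g(p_t).
\end{equation}
This vanishes at $(p_t,q_t)=(a,0)$ and is positive otherwise: use Lemma~\ref{one-step} when $p_t\ge0$, and the
positivity of the integrands when $p_t<0$. We therefore call step $t$ \emph{good} if $|p_t-a|+|q_t|\le\eps$, and \emph{bad}
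otherwise. A good step satisfies
\begin{equation}\label{good-z}
\tau_{t+1}-\tau_t=(1+O(\eps))\,\delta.
\end{equation}
In particular, an interval of length $1$ contains the clocks of at most $Cw$ good steps.

\section{Proposition 1: the total loss is small}

We first bound the loss of a single step from below.

\begin{lemma}[bad steps]\label{bad}
Every bad step satisfies $\sigma_t\ge c\eps^2M_t$.
\end{lemma}
\begin{proof}
Drop the subscript $t$. By Lemma~\ref{sizes} and~\eqref{slow}, the terms containing $b_1,b_2,b_3$ are at most
$C\eps^3$ times the mass in absolute value. As $\eps$ is small, it suffices to prove the bound for
\[
\mu\int_{-q}^p(e^{-v}-1)\psi(\tau+v)\,dv+\nu\int_0^{z(p)}\psi(\tau+v)\,dv.
\]
We split this into three parts and compare each with the corresponding part of the mass.

The \emph{left part} is the portion $v<-1$ of the first integral. There $e^{-v}-1\ge\frac25(e^{-v}+1)$, as required.

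The \emph{right part} is present when $p>a+1$. It consists of the portion $v>a+1$ of the first integral and the portion
$v>z(a+1)$ of the second. The latter equals $\int_{a+1}^p\nu z'(v)\psi(\tau+z(v))\,dv$. For $v\ge a+1$, let
$\Gamma=\nu z'(v)/(\mu(1-e^{-v}))$, so that $\Gamma\ge1+c$ by~\eqref{g-far}. By~\eqref{z-facts} and $\nu\asymp\mu^2$,
\[
|v-z(v)|=|\ln(\mu z'(v))|\le\ln\Gamma+C\le C\ln\Gamma.
\]
Thus~\eqref{slow} gives $\psi(\tau+v)\le\Gamma^{1/2}\psi(\tau+z(v))$, and so
\[
\mu(1-e^{-v})\psi(\tau+v)\le(1-c)\,\nu z'(v)\psi(\tau+z(v)).
\]
Hence the right part is at least $c$ times its mass.

The \emph{middle part} is what remains. If $p<-1$, it consists of the second integral alone and equals its mass.
Suppose $p\ge-1$. Its mass is at most $Cw\psi(\tau)$, and replacing $\psi$ by the constant $\psi(\tau)$ changes it by at
most $C\eps^3w\psi(\tau)$. After this replacement it equals $\psi(\tau)$ times
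\[
\mu\int_{-\bar q}^{\bar p}(e^{-v}-1)\,dv+\nu z(\bar p),
\]
where $-\bar q$ and $\bar p$ are the points of $[-1,a+1]$ nearest to $-q$ and $p$. If $\bar p<0$, this is at least
$\nu z(-1)\ge cw$. If $\bar p\ge0$, then by~\eqref{flat} and~\eqref{g-near} it is at least
$cw(\bar q^2+(\bar p-a)^2)$. The step is bad, so $|\bar q|+|\bar p-a|\ge\eps$. In both cases the middle part is at least
$(c\eps^2-C\eps^3)w\psi(\tau)$, which completes the proof.
\end{proof}

For a good step, define
\[
\tilde p_t\defeq p_t-a+\frac{b_1}\lambda\chi(\tau_t),\qquad \tilde q_t\defeq q_t+\frac{b_1}\mu\chi(\tau_t),\qquad
G_t\defeq\psi(\tau_t)\Bigl(\frac\lambda2\tilde p_t^{\,2}+\frac\mu2\tilde q_t^{\,2}\Bigr).
\]

\begin{lemma}[good steps]\label{good}
Every good step satisfies
\[
\sigma_t\ge(1-C\eps)G_t-\frac1\delta\int_{\tau_t}^{\tau_{t+1}}\Bigl(\frac{b_1^2}{4\kappa}\chi^2+C\eps wk^2\Bigr)\psi\,du.
\]
\end{lemma}
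\begin{proof}
Drop the subscript, write $z=z(p)$, and evaluate $\psi$, its derivatives, $\chi$ and $k$ at $\tau$. Taylor's theorem
applied in~\eqref{loss}, with~\eqref{slow}, gives
\[
\sigma=\psi\,m_0(p,q)+\psi'\,m_1(p,q)+\psi''\,m_2(p,q)+O(wk^3\psi),
\]
where $m_0$ is the expression~\eqref{flat} and
\begin{align*}
m_1&=\mu\int_{-q}^pv(e^{-v}-1)\,dv+\frac{\nu z^2}2+b_1(p+q)+b_2z,\\
m_2&=\frac\mu2\int_{-q}^pv^2(e^{-v}-1)\,dv+\frac{\nu z^3}6+\frac{b_1(p^2-q^2)}2+\frac{b_2z^2}2+b_3z.
\end{align*}
For $|p-a|+|q|\le1$, the function $z$ and its first three derivatives are $O(1/w)$. Hence all partial derivatives of
$m_0,m_1,m_2$ up to order three are $O(w)$ there.

At $(a,0)$ we have $m_1=m_2=0$, by the choice of $b_1$ and $b_3$. Also $\partial_qm_1=b_1$ and, by~\eqref{z-facts},
$\partial_pm_1=-aS+\delta S+b_1+(a-\delta)S=b_1$. Put $d=|p-a|+|q|$. Using Lemma~\ref{one-step} for $m_0$, we get
\[
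\frac\sigma\psi=\frac\lambda2(p-a)^2+\frac\mu2q^2+b_1\chi\cdot(p-a+q)+O\bigl(w(d+k)^3\bigr).
\]
Completing the squares turns the main terms into
$\frac\lambda2\tilde p^{\,2}+\frac\mu2\tilde q^{\,2}-b_1^2\chi^2/(4\kappa)$. Since $d,k\le\eps$ and
$d^2\le C(\tilde p^{\,2}+\tilde q^{\,2}+k^2)$, it follows that
\[
\sigma\ge(1-C\eps)G_t-\Bigl(\frac{b_1^2}{4\kappa}\chi^2+C\eps wk^2\Bigr)\psi.
\]
Finally, $\chi^2\le Ck^2$ and $|(\chi^2\psi)'|\le Ck^3\psi$. By~\eqref{good-z}, we may therefore replace the last term by
$1/\delta$ times its integral over $[\tau_t,\tau_{t+1}]$, after increasing $C$.
\end{proof}

Let $G\defeq\sum_{t\text{ good}}G_t$ and $M\defeq\sum_{t\text{ bad}}M_t$.

\begin{proposition}[total loss]\label{budget}
Every randomized algorithm with tolerance $\eta$ satisfies
\[
(1-C\eps)\,\E G+c\eps^2\,\E M\le\frac{b_1^2I}{4\kappa\delta L}+\frac{Cw^2}L\Bigl(\eps+\frac{K^2}L\Bigr)
+\frac w2\int_0^\infty\eta(e^u)\psi(u)\,du.
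\]
\end{proposition}
\begin{proof}
For $u>0$, let $t$ be the step that finds the goal $(P,e^u)$, so that $P_t=P$ and $y_t<u\le s_t$. Define
\[
\rho_P(u)\defeq\mu e^{\tau_t-u}=e^{-u}\Bigl(\mu+\sum_{j<t}\ell_j\Bigr).
\]
The tolerance condition says that $\E\rho_P(u)\le\mu e^{-u}+A/w+\eta(e^u)/2$.

The intervals $(y_t,s_t]$ cover $(0,\infty)$ exactly $w$ times, and the intervals $(\tau_t,\tau_{t+1}]$ cover it once.
Since $w\mu-\nu=A$, summing~\eqref{loss} gives
\[
\sum_t\sigma_t=\int_0^\infty\Bigl(\sum_P\rho_P(u)-A\Bigr)\psi(u)\,du-(wb_1+b_2)\psi(0)-b_3\psi'(0).
\]
The rearrangement is valid because $\psi,\psi',\psi''$ are integrable and $\rho_P\ge0$. By~\eqref{integrals},
\[
\E\sum_t\sigma_t\le\frac{Cw^2K^2}{L^2}+\frac w2\int_0^\infty\eta(e^u)\psi(u)\,du.
\]
Now apply Lemmas~\ref{bad} and~\ref{good} on the left, and use~\eqref{integrals} again.
\end{proof}

If $\eta$ is a negative constant, the right side in Proposition~\ref{budget} tends to $-\infty$ as $L\to\infty$, while the
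left side is nonnegative. This recovers the lower bound $R_w$ of~\cite{KMSY,MY}.

\section{Proposition 2: each irregular step incurs a loss}\label{section-count}

This section concerns a single deterministic algorithm. The \emph{span} of step $t$ is the smallest closed interval
containing $y_t$, $s_t$ and $\tau_t$. The span of a good step has length less than $5$. Call $t$ \emph{exceptional} if
$\tau_t\le1$ or if $\tau_t$ is within distance $5$ of the span of a bad step. Let $\cE$ be the set of exceptional steps; it
contains all bad steps.

\begin{lemma}[exceptional steps]\label{exceptional}
We have $\sum_{t\in\cE}\psi(s_t)\le CM+CwK^2/L^2$.
\end{lemma}
\begin{proof}
Write $M=\int\psi\,d\mm$, where the measure $\mm$ on $(0,\infty)$ is the sum of the densities in~\eqref{mass} over all
bad steps. We use the following observation about any step $j$:
\begin{equation}\label{found-bad}
\text{if }y_j<u\le\tau_j-1\text{ or }\tau_j+5\le u\le s_j,\text{ then }(P_j,e^u)\text{ is found by a bad step.}
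\end{equation}
In the first case that goal is found by a step $i\ge j$, so $q_i>1$. In the second it is found by a step $i\le j$, so
$p_i\ge5$. In particular, $\mm$ has density at least $\mu$ at all such $u$.

\emph{Bad steps with $p_t\ge-2$.} Here $e^{s_t-\tau_{t+1}}=\mu z'(p_t)\ge c$ and $z'(p_t)\le\min(1,z(p_t))$,
by~\eqref{z-facts}. So~\eqref{slow} gives
\[
\psi(s_t)\le C\mu z'(p_t)\psi(\tau_{t+1})\le C\mu\int_{\tau_t}^{\tau_{t+1}}\psi\le CM_t.
\]

\emph{Bad steps with $p_t<-2$.} Let $n_P(u)$ be the number of these steps on path $P$ with $s_t<u\le s_t+1$. All of them
precede the step that finds $(P,e^u)$, so $\rho_P(u)\ge n_P(u)/e$. If $n_P(u)>0$, that step is bad
by~\eqref{found-bad}. Hence $\mm$ has density at least $\sum_Pn_P(u)/e$, and the sum of $\psi(s_t)$ over these steps
is at most $C\int\sum_Pn_P\,\psi\le CM$.

\emph{Good steps near the span of a bad step $j$.} Every point $u$ of that span satisfies $\mm([u-8,u+8])\ge cw$.
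If $u\ge\tau_j+6$, apply~\eqref{found-bad} on $[u-1,u]$. If $u\le\tau_j-2$, apply it on $(u,u+1]$. For the
remaining $u$, apply it on $(\tau_j-2,\tau_j-1]$ when $q_j\ge2$. When $q_j<2$ we have $p_j>-2$, and
$\mm([\tau_j,\tau_j+1])\ge\nu z(-2)\ge cw$.

Each good step $t$ under consideration therefore satisfies
\[
cw\,\psi(s_t)\le\int_{|u-\tau_t|\le13}\psi(u)\,d\mm(u).
\]
Any point is within distance $13$ of the clocks of at most $Cw$ good steps. So these steps contribute at most $CM$.

\emph{Good steps with $\tau_t\le1$.} There are at most $Cw$ of them, and each has $\psi(s_t)\le CK^2/L^2$.
\end{proof}

The other irregular steps occur in nested pairs. Define a graph whose vertices are the steps $t$ for which all of
$t,t+1,\ldots,t^+$ are good. Join vertices $i$ and $j$ when
\[
i<j<j^+<i^+.
\]
Let $\cV$ be the set of vertices that have a neighbour. By~\eqref{clock}, every vertex satisfies
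$\tau_{t^+}-\tau_t\le a+2\eps<5$. So adjacent vertices have clocks less than $5$ apart, and all degrees are finite.

\begin{proposition}[price of an irregular step]\label{count}
Every irregular step belongs to $\cE\cup\cV$, and
\[
\kappa\delta^2\sum_{t\in\cV}\psi(s_t)\le(1+C\eps)\,G.
\]
\end{proposition}
\begin{proof}
Let $t\notin\cE$. We claim that every step $i$ with $i\le t\le i^+$ is a vertex. The spans of $i$ and $i^+$ share the
point $s_i=y_{i^+}$, so their union is an interval containing $\tau_t$. One of the two spans thus contains $\tau_t$.
Its step is good, so that span has length less than $5$. The other span is then within distance $5$ of $\tau_t$, and its
step is good too. Hence $\tau_{i^+}-\tau_i<5$. Every step between $i$ and $i^+$ has its clock within distance $5$ of
$\tau_t$, and so is good. This proves the claim. In particular $t$ is a vertex.

Suppose that $t$ is also irregular. If $t^+>t+w$, two of the steps strictly between $t$ and $t^+$ sweep the same path,
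and the earlier of them is a neighbour of $t$. If $t^+<t+w$, some path is not swept in steps $t,\ldots,t^+$. Let $j$ be
its next sweep. If this were its first sweep, then $y_j=0$ and $q_j=\tau_j>1$, so $j$ would be a bad step whose span
contains $\tau_t$. Hence $j=i^+$ for some $i<t$, and by the claim $i$ is a neighbour of $t$. In both cases $t\in\cV$.

For a vertex $t$, define
\[
Z_t\defeq\tilde p_t+\tilde q_{t^+}
=\Bigl(\tau_{t^+}+\frac{b_1}\mu\chi(\tau_{t^+})\Bigr)-\Bigl(\tau_t-\frac{b_1}\lambda\chi(\tau_t)\Bigr)-a.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
\kappa Z_t^2\le\frac\lambda2\tilde p_t^{\,2}+\frac\mu2\tilde q_{t^+}^{\,2}.
\end{equation}
Since $|\chi'|\le Ck^2\le C\eps$, each of the two expressions in parentheses increases with its clock at rate at least
$1-C\eps$. If $i<j$ are adjacent, then all steps from $i$ to $i^+$ are good, and~\eqref{good-z} gives
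\begin{equation}\label{gap}
Z_i-Z_j\ge(1-C\eps)\bigl[(\tau_{i^+}-\tau_{j^+})+(\tau_j-\tau_i)\bigr]\ge(1-C\eps)(1+j-i)\,\delta.
\end{equation}

Partition $\cV$ into stars, each with at least one edge. To do so, take a maximal matching, attach each unmatched vertex
of $\cV$ to one of its neighbours, and delete each matching edge that has attachments at both ends.

Consider a star with $m\ge1$ leaves, of which $m'$ come after the centre and $m''$ before it. If $m'>0$, then
by~\eqref{gap} the value of $Z$ at the last leaf is below its value at the centre by at least $(1-C\eps)(m'+1)\delta$.
If $m''>0$, the value at the first leaf is above that at the centre by at least $(1-C\eps)(m''+1)\delta$. So two values
of $Z$ on the star differ by at least $(1-C\eps)(m+1)\delta$, and
\[
\sum_{t\text{ in the star}}Z_t^2\ge(1-C\eps)\frac{(m+1)^2\delta^2}2\ge(1-C\eps)(m+1)\delta^2.
\]
The points $\tau_t,s_t,\tau_{t^+}$ of one star lie in an interval of bounded length, on which $\psi$ is constant up to a
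factor $1+C\eps$. Multiply by this weight, apply~\eqref{CS}, and sum over the stars. Since $t\mapsto t^+$ is injective,
each term of $G$ is used at most once.
\end{proof}

\section{Proposition 3: irregular steps at every scale}\label{section-example}

Our two examples share the following construction.

\emph{Lengths.} Let $\gamma$ be a concave, nondecreasing $C^1$ function on $[0,\infty)$ with $\gamma(0)=1$ and
$\gamma'(0)\le1$. Choose $U$ uniformly in $(0,1)$ and define
\[
x(\xi)\defeq e^\xi\gamma(\xi),\qquad \xi_t\defeq(t-U)\delta,\qquad \ell_t\defeq x(\xi_t).
\]
These lengths exceed $1$ and increase strictly, so~\eqref{feasible} holds in any order of visits.

\emph{Order.} Let $J$ be a set of \emph{marked} steps, no two of them consecutive. Put
\[
n^+=n+w+1\quad\text{and}\quad(n+1)^+=n+w\qquad\text{for }n\in J,
\]
and $t^+=t+w$ for all other $t$. This is a bijection from $\{1,2,\ldots\}$ onto $\{w+1,w+2,\ldots\}$ with $t^+>t$. Its
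orbits starting from $1,\ldots,w$ therefore partition the steps. Assign these orbits to the paths by a uniformly random
bijection. Each mark produces two irregular steps. For $w\ge3$, no path is swept twice in a row.

\emph{Marks.} Given numbers $\pi_n\in[0,1]$, which may depend on $U$, we choose $J$ by systematic
sampling~\cite{Madow}. Take an independent $V$ uniform in $[0,1)$, and mark $n$ if
$(\sum_{j<n}\pi_j,\sum_{j\le n}\pi_j]$ contains a point of $V+\mathbb Z$. Given $U$, step $n$ is marked with probability
$\pi_n$, and $J$ is nonempty with probability $\min(1,\sum_n\pi_n)$. If $\sum_n\pi_n=\infty$, then $J$ is infinite.

For each of the $w$ goals at distance $h$, add up the lengths of the steps before the one that finds it, and let $T(h)$ be
the total. By the random assignment, the expected cost for any goal $(P,h)$ is $h+\frac2w\E T(h)$. So the algorithm has
tolerance $\eta$ if
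\begin{equation}\label{target}
\E T(h)\le\Bigl(A+\frac w2\eta(h)\Bigr)h\qquad\text{for all }h\ge1.
\end{equation}
With $W_i\defeq\sum_{i\le t<i^+}\ell_t$ as in~\cite{MY}, we have
\begin{equation}\label{T-formula}
T(h)=\sum_{j=1}^w\sum_{t<j}\ell_t+\sum_iW_i\,\one[\ell_i<h].
\end{equation}
Write $T_0(h)$ for the value of $T(h)$ when $J$ is empty.

\begin{lemma}[saving from concavity]\label{saving}
Let $h=x(\xi)$, and let $\bar\gamma$ be the tangent line of $\gamma$ at $\xi$. Then
\[
Ah-\E T_0(h)\ge\frac1\delta\sum_{j=0}^{w-1}\int_0^{\xi+j\delta}e^v\bigl(\bar\gamma(v)-\gamma(v)\bigr)\,dv\ge0.
\]
\end{lemma}
\begin{proof}
Let $m$ be the first step with $\xi_m\ge\xi$. The goals at distance $h$ are found in steps $m+j$ with $0\le j<w$, and
$t<m+j$ exactly when $\xi_t<\xi+j\delta$. Averaging over $U$ gives
\[
\E T_0(h)=\frac1\delta\sum_{j=0}^{w-1}\int_0^{\xi+j\delta}e^v\gamma(v)\,dv.
\]
Concavity gives $\bar\gamma\ge\gamma$ on $[0,\infty)$ and $\bar\gamma(-1)\ge\gamma(0)-\gamma'(\xi)\ge0$. An antiderivative
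of $e^v\bar\gamma(v)$ is $e^v\bar\gamma(v-1)$. Hence, by~\eqref{first-order},
\[
\frac1\delta\sum_{j=0}^{w-1}\int_0^{\xi+j\delta}e^v\bar\gamma(v)\,dv
\le\frac{e^\xi}\delta\sum_{j=0}^{w-1}r^j\bigl[\gamma(\xi)+\gamma'(\xi)(j\delta-1)\bigr]=Ah.\qedhere
\]
\end{proof}

\begin{proposition}[one example for all distances]\label{example}
Let $w\ge2$, and let $\eta:[1,\infty)\to[0,\infty)$ be nonincreasing. There is a randomized algorithm with tolerance
$\eta$ such that
\[
\E N(D)\ge\frac{cw^3}{w+\ln D}\qquad\text{for all }D\ge1,
\]
where $c$ is absolute. If $\int_1^\infty\eta(h)\,dh/h=\infty$, it has infinitely many irregular steps with probability one.
\end{proposition}
\begin{proof}
Take $\gamma(\xi)=\sqrt{1+\xi}$. Let $\pi_n=0$ for even $n$, and for odd $n$ let
\[
\pi_n=\min\Bigl\{1,\ 10^{-5}\Bigl(\frac{w^2}{(1+\xi_{n+1})^2}+w\,\eta(\ell_{n+1})\Bigr)\Bigr\}.
\]
Fix $h=x(\xi)$. For $\xi\le v\le\xi+4$ we have $\gamma(v)\le\sqrt5\,\gamma(\xi)$, and so
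\[
e^v\bigl(\bar\gamma(v)-\gamma(v)\bigr)=\frac{e^v(v-\xi)^2}{2\gamma(\xi)(\gamma(v)+\gamma(\xi))^2}
\ge\frac{h(v-\xi)^2}{32(1+\xi)^2}.
\]
By Lemma~\ref{saving} and $a>3/2$,
\begin{equation}\label{saved}
Ah-\E T_0(h)\ge\frac{h\delta^2}{96(1+\xi)^2}\sum_{j=0}^{w-1}j^3=\frac{ha^2(w-1)^2}{384(1+\xi)^2}
\ge\frac{hw^2}{700(1+\xi)^2}.
\end{equation}

A mark at $n$ adds $\ell_{n+w}$ to $W_n$ and subtracts it from $W_{n+1}$. By~\eqref{T-formula}, it increases $T(h)$ by
$\ell_{n+w}\one[\ell_n<h\le\ell_{n+1}]$. Given $U$, at most one $n$ has $\ell_n<h\le\ell_{n+1}$. For that $n$ we have
$\xi_{n+1}\ge\xi$ and $\ell_{n+w}\le x(\xi+4)\le123h$. Therefore
\[
\E T(h)-\E T_0(h)\le123\cdot10^{-5}\Bigl(\frac{w^2}{(1+\xi)^2}+w\,\eta(h)\Bigr)h.
\]
Since $123\cdot10^{-5}<1/700$, this and~\eqref{saved} give~\eqref{target}.

Let $H=w+\ln D$. At least $cwH$ odd steps have $H\le\xi_n\le4H$. Each of them has $\ell_n\ge D$ and
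$\pi_n\ge cw^2/H^2$, so $\E N(D)\ge cw^3/H$. Finally, $\eta(\ell_{n+1})\ge\eta(e^{2\xi_{n+1}})$. If the integral
diverges, then so does $\sum_n\pi_n$, by the integral test.
\end{proof}

\section{Proposition 4: a cheaper way to break the order}

A change of order costs less if the cow prepares for it one round earlier. The path that will wait longer should be swept
a little farther, and the other path a little less far.

\begin{proposition}[sharp example]\label{sharp}
Fix $0<\zeta<1/10$. For all sufficiently large $w$ and every $D$ with $\ln D\ge w^2$, there is an optimal randomized
algorithm with
\[
\E N(D)\ge2Q\quad\text{and}\quad\Pr[N(D)\ge1]\ge\min(1,Q),\qquad\text{where }Q\defeq(1-9\zeta)\frac{w^3}{2a_*\ln D}.
\]
\end{proposition}
\begin{proof}
Put $L=\ln D$. In this proof constants may depend on $\zeta$, and $o(1)$ refers to $w\to\infty$, uniformly in $L\ge w^2$.
Define
\[
\theta\defeq\frac1{a_*}\in\Bigl(\frac12,1\Bigr),\qquad
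\omega\defeq\frac{2(a_*-1)}{a_*(2-a_*)},\qquad \bar\pi\defeq\frac{w^2}{2\zeta(1+2\zeta)L^2}.
\]
Let $\gamma'$ equal $1$ on $[0,L]$, decrease linearly to $0$ on the \emph{window} $[L,(1+\zeta)L]$, and vanish afterwards.
Let $\pi(\xi)$ equal $\bar\pi$ at points of the window at distance at least $3\zeta^2L$ from its ends. Let it vanish outside
the window and within $2\zeta^2L$ of its ends, and interpolate linearly. Take $\pi_n=\pi(\xi_n)$. Since $\bar\pi=O(w^{-2})$,
systematic sampling keeps the marks more than $2w$ steps apart when $w$ is large.

For every marked $n$, we change the order as in Section~\ref{section-example}, and we also replace $\ell_n$ and $\ell_{n+1}$ by
\[
\ell_n'\defeq\ell_n+d_n,\qquad \ell_{n+1}'\defeq\ell_{n+1}-d_n,\qquad\text{where }d_n\defeq\theta(\ell_{n+1}-\ell_n).
\]
Then $\ell_n<\ell'_{n+1}<\ell'_n<\ell_{n+1}$. Condition~\eqref{feasible} still holds, and both irregular steps have length
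at least $D$. For every $U$ and all large $w$,
\[
\sum_n\pi_n\ge\bar\pi\Bigl(\frac{\zeta(1-6\zeta)L}\delta-1\Bigr)
=(1+o(1))\,\frac{1-6\zeta}{1+2\zeta}\cdot\frac{w^3}{2a_*L}\ge Q.
\]
This gives both counts. It remains to show that $\E T(h)\le Ah$ for every $h=x(\xi)$.

Let $W_i$ refer to the unmarked algorithm. A mark at $n$ adds $d_n$ to $W_{n+1-w}$, adds $\ell_{n+w}$ to $W_n$, and
subtracts $d_n+\ell_{n+w}$ from $W_{n+1}$. No other $W_i$ changes. The marks are far apart, so their effects add.
By~\eqref{T-formula}, $T(h)-T_0(h)$ is the sum over $n\in J$ of
\begin{equation}\label{four-terms}
\begin{aligned}
&d_n\one[\ell_{n+1-w}<h\le\ell'_{n+1}]-\ell_{n+w}\one[\ell'_{n+1}<h\le\ell'_n]\\
&\qquad+W_{n+1}\one[\ell'_{n+1}<h\le\ell_{n+1}]-W_n\one[\ell_n<h\le\ell'_n].
\end{aligned}
\end{equation}
This vanishes unless $|\xi-\xi_n|\le4$. Since $\E T_0(h)\le Ah$ always, we may assume that $\xi$ lies in the window, at
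distance at least $\zeta^2L$ from its ends.

\emph{The saving.} For $|v-\xi|\le\zeta^2L$ we have $\bar\gamma(v)-\gamma(v)=(v-\xi)^2/(2\zeta L)$. Also
$\gamma(\xi)\le(1+\zeta)L$. By~\eqref{first-order} and $e^{a_*}=2/(2-a_*)$,
\[
\frac1\delta\sum_{j=0}^{w-1}\int_{-\infty}^{j\delta}v^2e^v\,dv=\delta\sum_{j=0}^{w-1}j^2r^j
=(1+o(1))\,w^2a_*\int_0^1v^2e^{a_*v}\,dv=(\omega+o(1))w^2.
\]
Omitting $v<-\zeta^2L$ from the integrals on the left changes the total by $o(w^2)$. So Lemma~\ref{saving} gives
\begin{equation}\label{sharp-saving}
Ah-\E T_0(h)\ge(\omega-o(1))\frac{w^2h}{2\zeta(1+\zeta)L^2}=(\omega-o(1))\,\frac{1+2\zeta}{1+\zeta}\,\bar\pi h.
\end{equation}

\emph{The extra cost.} For $v$ within a bounded distance of $\xi$, we have $(\ln x)'(v)=1+O(1/L)$ and
$\pi(v)=\pi(\xi)+O(\bar\pi/L)$. In the relevant range, the expected number of marks with $\ell_n\in[\ell,\ell+d\ell]$ is thus
\[
\bigl(\pi(\xi)+O(\bar\pi/L)\bigr)\frac{d\ell}{\delta\ell},
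\]
and the same holds with $\ell_{n+1}$ in place of $\ell_n$. Each of the following relations holds up to a factor $1+O(1/L)$:
\[
\frac{d_n}{\ell_n}=\theta(r-1),\qquad\frac{d_n}{\ell_{n+1}}=\theta\Bigl(1-\frac1r\Bigr),\qquad
\frac{W_n}{\ell_n}=\frac{W_{n+1}}{\ell_{n+1}}=S,\qquad\frac{\ell_{n+j}}{\ell_n}=r^j\quad(|j|\le w).
\]
In the first term of~\eqref{four-terms}, $\ell_n$ ranges from $(1+o(1))h$ to $(e^{a_*}+o(1))h$. In the second, it ranges
over a set of measure $(2\theta-1+o(1))\delta h$. The expected sum of these two terms over all marks is therefore
\[
\pi(\xi)h\bigl[\theta(e^{a_*}-1)-(2\theta-1)e^{a_*}\bigr]+o(\bar\pi h).
\]
The third and fourth terms each have expected sum $O(w\bar\pi h)$. So the errors above change them by
$O(w\bar\pi h/L)=o(\bar\pi h)$. Integrating over $\ell_{n+1}$ in the third and over $\ell_n$ in the fourth, we get a total of
\[
\frac{\pi(\xi)Sh}\delta\Bigl[\Bigl(\frac1{1-\theta(1-1/r)}-1\Bigr)-\Bigl(1-\frac1{1+\theta(r-1)}\Bigr)\Bigr]+o(\bar\pi h).
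\]
The square bracket equals $(2\theta^2-\theta)\delta^2+O(\delta^3)$, and $S\delta\to e^{a_*}-1$. Altogether,
\[
\E T(h)-\E T_0(h)=\pi(\xi)h\bigl[2\theta^2(e^{a_*}-1)-(2\theta-1)e^{a_*}\bigr]+o(\bar\pi h)\le(\omega+o(1))\bar\pi h,
\]
because the last bracket equals $\omega$. For large $w$ this is less than the saving~\eqref{sharp-saving}.
\end{proof}

\section{Main results}

Recall that all algorithms satisfy~\eqref{feasible}, and that an optimal algorithm has expected cost at most $R_wh$ for every
goal at every distance $h\ge1$.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that the following hold for every $w\ge2$.
\begin{itemize}
\item[(a)] Every optimal randomized algorithm satisfies $\E N(D)\le Cw^3/(w+\ln D)$ for all $D\ge1$. With probability one,
it is eventually cyclic and $\ell_{t+1}/\ell_t\to r$.
\item[(b)] Some optimal randomized algorithm satisfies $\E N(D)\ge cw^3/(w+\ln D)$ for all $D\ge1$.
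\end{itemize}
\end{theorem}

\begin{theorem}\label{tolerance}
Let $w\ge2$, and let $\eta:[1,\infty)\to[0,\infty)$ be nonincreasing. If $\int_1^\infty\eta(h)\,dh/h<\infty$, then every
randomized algorithm with tolerance $\eta$ is, with probability one, eventually cyclic with $\ell_{t+1}/\ell_t\to r$.
If the integral diverges, then some randomized algorithm with tolerance $\eta$ is, with probability one, not eventually cyclic.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{main} and~\ref{tolerance}]
Both examples come from Proposition~\ref{example}. For the upper bounds, fix a shape with $\Psi\ge1$ on $[1,3]$ and a
sufficiently small $\eps$. All constants, including $K$, are now absolute. Write $\psi_L$ for the weight. Then $\psi_L\ge1$ on
$[L,2L]$, and $\psi_K\ge1$ on $[0,2K]$. Since $\Psi(v)\le C\min(v^2,v^{-2})$,
\begin{equation}\label{dyadic}
1\le\sum_{i\ge0}\psi_{2^iK}(u)\le C\qquad\text{for all }u\ge0.
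\end{equation}
Put $\Delta_L=w^2/L+w\int_0^\infty\eta(e^u)\psi_L(u)\,du$. Proposition~\ref{budget} gives $\E(G+M)\le C\Delta_L$.
Since $\kappa\delta^2\asymp1/w$, Lemma~\ref{exceptional} and Proposition~\ref{count} give
\begin{equation}\label{weighted}
\E\sum_{t\in\cE}\psi_L(s_t)\le C\Delta_L,\qquad \E\sum_{t\text{ irregular}}\psi_L(s_t)\le Cw\Delta_L.
\end{equation}

First let $\eta=0$. If $\ln D\ge Kw$, summing the second bound over $L=2^i\ln D$ gives $\E N(D)\le Cw^3/\ln D$. For smaller
$D$, it suffices to show that the expected number of steps with $s_t<Kw$ is $O(w^2)$. Summing the first bound over $L=2^iK$
gives $\E|\cE|\le Cw^2$. The remaining such steps are good and have clocks in $[0,Kw]$, so there are at most $Cw^2$ of them.
This proves the bound in Theorem~\ref{main}(a).

Now suppose only that $\int_1^\infty\eta(h)\,dh/h<\infty$. Then $\sum_i\Delta_{2^iK}<\infty$ by~\eqref{dyadic}.
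By~\eqref{weighted}, with probability one there are finitely many irregular steps and finitely many bad steps. A good step has
$(p_t-a)^2\le2\tilde p_t^{\,2}+Ck(\tau_t)^2$, and so
\[
\E\sum_{t\text{ good}}\psi_L(\tau_t)(p_t-a)^2\le\frac{C\,\E G}w+\frac{Cw}L\le\frac{C\Delta_L}w.
\]
Summing over $L=2^iK$ shows that $p_t\to a$ with probability one. By~\eqref{clock},
\[
\ln(\ell_{t+1}/\ell_t)=z(p_t)+p_{t+1}-p_t\longrightarrow\delta.\qedhere
\]
\end{proof}

\begin{theorem}\label{constant}
As $w\to\infty$, uniformly over all $D$ with $\ln D\ge w^2$,
\[
\sup\E N(D)=(1+o(1))\frac{w^3}{a_*\ln D},\qquad
\sup\Pr[N(D)\ge1]=\min\Bigl\{1,\ (1+o(1))\frac{w^3}{2a_*\ln D}\Bigr\}.
\]
The suprema are over all optimal randomized algorithms, and $1/a_*=0.6275\ldots$.
\end{theorem}
\begin{proof}
Proposition~\ref{sharp} gives the lower bounds. For the upper bounds, put $L=\ln D$ and fix $\Lambda>1$. The function
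$F(v)=\min\{v,1,(\Lambda+1)/v\}$ has $\int_0^\infty F'^2=1+1/(3\Lambda+3)$, and the choice $\Psi=F^2$ would give
$I=4\int_0^\infty F'^2$. Round the two corners of $F$ and multiply by a constant slightly above $1$. Squaring then gives a shape with
$\Psi\ge1$ on $[1,\Lambda+1]$ and $I\le4+2/\Lambda$.

Fix a small $\eps$. For large $w$ we have $L\ge K$, and $\psi\ge1$ on $[L,\Lambda L]$. By Lemma~\ref{sizes},
$b_1^2/(\kappa^2\delta^3)=(1+o(1))w^3/a_*$. Since $K^2/L\to0$, Propositions~\ref{budget} and~\ref{count} and
Lemma~\ref{exceptional} give
\[
\E\sum_{t\in\cV}\psi(s_t)\le\Bigl(1+\frac1{2\Lambda}+C\eps+o(1)\Bigr)\frac{w^3}{a_*L},\qquad
\E\sum_{t\in\cE}\psi(s_t)\le\frac{Cw^2}{\eps^2L}=o\Bigl(\frac{w^3}L\Bigr).
\]
Here $C$ may depend on $\Lambda$. By Theorem~\ref{main}, $\E N(D^\Lambda)\le C_0w^3/(\Lambda L)$ with $C_0$ absolute. Now
\[
N(D)\le\sum_{t\in\cV}\psi(s_t)+\sum_{t\in\cE}\psi(s_t)+N(D^\Lambda).
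\]
Moreover, a step of $\cV$ with weight at least $1$ has a neighbour with weight at least $1-C\eps$. Hence
\[
\one[N(D)\ge1]\le\frac1{2-C\eps}\sum_{t\in\cV}\psi(s_t)+\sum_{t\in\cE}\psi(s_t)+N(D^\Lambda).
\]
Take expectations, and let $w\to\infty$, then $\eps\to0$, then $\Lambda\to\infty$.
\end{proof}

\section{Discussion}

The three propositions of~\cite{MY} say that a minimiser for the input distribution of~\cite{KRT} sweeps a path of least
frontier, advances it by more than a factor close to $2$, and has nondecreasing step lengths. By Theorem~\ref{main}, every
optimal randomized algorithm eventually has all three properties with probability one, and its advance factor tends to
$r^w>e^{3/2}$. For the first and third properties, ``eventually'' cannot be dropped. The algorithm of
Proposition~\ref{example} violates the first at each mark, and that of Proposition~\ref{sharp} violates the third.

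The definition of the competitive ratio matters here. By Theorem~\ref{tolerance}, eventual cyclicity survives an additive
constant in the cost bound. It does not survive an arbitrary additive term $o(h)$, which the definition in~\cite{KMSY} permits.

We have not determined the best constant for a fixed $w$. Our proof of Theorem~\ref{constant} uses a quadratic approximation to the
loss, which is accurate for a change of order only when $w$ is large.

\appendix

\section{Terminology and notation}\label{notation}

\renewcommand{\arraystretch}{1.1}
\begin{tabularx}{\linewidth}{@{}>{\raggedright\arraybackslash}p{1.55in}>{\raggedright\arraybackslash}X@{}}
\toprule
\textbf{Notation/term} & \textbf{Meaning}\\
\midrule
$P_t,\ \ell_t,\ t^+$ & Path and length of step $t$, and the next step on that path.\\
Irregular, $N(D)$ & A step with $t^+\ne t+w$; the number of these with $\ell_t\ge D$.\\
Tolerance $\eta$ & Expected cost at most $(R_w+\eta(h))h$ for every goal.\\
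$r,\ \delta,\ a,\ a_*$ & The minimiser in~\eqref{Rw}; $\delta=\ln r$; $a=w\delta$; the limit of $a$.\\
$S,\ A$ & $S=1+r+\cdots+r^{w-1}$ and $A=S/\delta=w(R_w-1)/2$.\\
$\mu,\ \nu,\ b_1,\ b_2,\ b_3$ & Coefficients in the loss, with $w\mu-\nu=A$.\\
$\lambda,\ \kappa$ & $\lambda=g''(a)$ and $1/\kappa=2/\lambda+2/\mu$.\\
$\tau_t,\ y_t,\ s_t$ & Clock, logarithm of the old frontier, logarithm of the length.\\
$p_t,\ q_t$ & $p_t=s_t-\tau_t$ and $q_t=\tau_t-y_t$.\\
$\Psi,\ \psi,\ I$ & Shape; weight $\psi(u)=\Psi((u+K)/L)$; $I=\int\Psi'^2/\Psi$.\\
$\sigma_t,\ M_t$ & Loss and mass of step $t$.\\
Good, bad & Step $t$ is good if $|p_t-a|+|q_t|\le\eps$, and bad otherwise.\\
$G,\ M$ & Sum of $G_t$ over good steps; sum of $M_t$ over bad steps.\\
$\cE,\ \cV$ & Exceptional steps; vertices that belong to a nested pair.\\
$\gamma,\ \xi_t,\ J,\ \pi_n$ & Concave factor, exponents, marked steps and marking probabilities in the examples.\\
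$T(h)$ & Total length of the unsuccessful steps, summed over the $w$ goals at distance $h$.\\
\bottomrule
\end{tabularx}

\end{document}
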